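\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cubic polynomials on compact Lie groups:\\ the optimal cost over long times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the long-time asymptotics of the minimal cost in the optimal control problem of cubic polynomials, on any compact connected Lie group with a bi-invariant metric. The cost of joining two states in time $T$ is $d^2/(2T)+O(T^{-3/2})$, where $d$ is the distance defined by an explicit metric on the singular cone of pairs (body velocity, spatial velocity). We prove an estimate which is uniform in $T$ and in the boundary data, and we show that the exponent $3/2$ is optimal for every non-abelian group. Along subsequences, the velocities of the optimal cubics converge to shortest paths of the cone. For every non-abelian group and an open set of data, these paths are broken lines which meet the singular set once for each positive root. For $SO(3)$ we obtain $d$ in closed form, together with the exact threshold beyond which the optimal motion asymptotically comes to a stop.
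\end{abstract}

\section{Introduction}

A cubic polynomial on a Riemannian manifold is a critical point of the total squared covariant acceleration, among curves with prescribed positions and velocities at both ends. These curves go back to work on interpolation \cite{NHP,CSL}. On a compact Lie group $G$ with a bi-invariant metric, the functional and its Euler--Lagrange equation are
\[
\frac12\int_0^T|\dot Y|^2\,\dd t,\qquad \dddot Y+[Y,\ddot Y]=0,
\]
where $Y=x^{-1}\dot x$ is the body velocity of the curve $x$. Local optimality and existence are treated in \cite{CSC,GGP,HRW}. The long-term behaviour of individual cubics on $SO(3)$ is studied in \cite{N03,N04,N06}, cubics close to a geodesic are approximated in \cite{N11}, and the Hamiltonian dynamics on the two-sphere is explored in \cite{BCSK}.

Abrunheiro, Camarinha and Clemente-Gallardo \cite{ACC} formulate the problem as one of optimal control, with state space $G\times\g$ and a fixed horizon $T$. They describe its extremals by a reduced Hamiltonian system and its integrals. Here we ask about its \emph{value}: how much does it cost to join two given states when $T$ is large, and how do the cheapest curves behave? We have not found this question in the literature. The asymptotics of individual cubics do not answer it, because the optimal cubic changes with $T$.

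Let $c_T$ be the minimal cost of joining $(x_0,Y_0)$ to $(x_1,Y_1)$. On a flat torus, $c_T=|Y_1-Y_0|^2/(2T)+O(T^{-3})$, so the positions hardly matter. On a non-abelian group the geodesic flow preserves both $Y$ and the spatial velocity $Z=\Ad_xY$, whose roles are exchanged by the duality of Noakes \cite{N06}. A single control has to move both of them. The two velocities are conjugate to the same element $\lambda$ of the Weyl chamber, and we endow the cone $\Sigma$ of all such pairs with the line element
\begin{equation}\label{eq:line}
|\dd Y|^2+|\dd Z|^2-|\dd\lambda|^2 .
\end{equation}
Let $d$ be the resulting distance between $(Y_0,Z_0)$ and $(Y_1,Z_1)$. Our main result (theorem \ref{thm:main}) is that
\[
\left|\sqrt{2Tc_T}-d\right|\le C\left(\sqrt{d/T}+1/T\right)
\]
for all $T>0$ and all boundary data, where $C$ depends only on $G$ and its metric. If $G$ is not abelian, the order $T^{-1/2}$ is attained for suitable data. For $SO(3)$, if $\vartheta_Y$ is the angle between $Y_0$ and $Y_1$ and $\vartheta_Z$ is the angle between $Z_0$ and $Z_1$, then
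\begin{equation}\label{eq:so3}
d^2=|Y_0|^2+|Y_1|^2-2|Y_0||Y_1|\cos\min\{\pi,\vartheta\},\qquad \vartheta=\sqrt{\vartheta_Y^2+\vartheta_Z^2}.
\end{equation}
For non-zero $Y_0$ and $Y_1$, the least speed along the optimal cubic on $SO(3)$ tends to zero exactly when $\vartheta\ge\pi$.

The idea that averaging turns an energy minimization problem with small control into a Riemannian problem comes from low-thrust orbital transfer; see Edelbaum \cite{Ed} and Bonnard and Caillau \cite{BC}. Bombrun and Pomet \cite{BP} developed a general averaging theory for control systems with one fast angle of non-vanishing frequency. To our knowledge, these are the closest earlier results. In our problem there is a torus of fast angles, and the frequencies are the roots evaluated at $\lambda$. They vanish on the walls of the chamber, and the walls cannot be excluded: for every non-abelian $G$ there is an open set of data for which every limiting optimal path meets them as many times as there are positive roots (theorem \ref{thm:walls}). We therefore need estimates which hold across all the singular strata. One of them adapts the second variation argument used by Hamilton and Perelman to control distances under the Ricci flow \cite[lemma 8.3]{Per}.

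The paper is organized in three further sections. Section 2 fixes the notation and introduces the cone. Section 3 compares controls with curves in the cone, in both directions. Section 4 contains the asymptotics of the cost, the limit of the optimal cubics and the case of $SO(3)$.

\section{Preliminary notes}

In this section we collect the Lie theory that we need and define the objects to be compared. Throughout, $G$ is a compact connected Lie group with a bi-invariant metric. Unless otherwise stated, $C$ and $c$ denote positive constants which depend only on $G$ and its metric and may change from line to line.

\subsection{The Lie group and its roots}\label{sub:roots}

Fix a maximal torus $\TT$ with Lie algebra $\ft$, positive roots $\Delta_+$, simple roots $\alpha_j$ and the closed Weyl chamber $\ft_+$. Roots are identified with vectors of $\ft$ by the metric. The following facts are standard (see \cite{Hel} for the first four).
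\begin{itemize}
\item[--] We have $\g=\ft\oplus\m$, where $\m$ is an orthogonal sum of planes $\m_\alpha$, $\alpha\in\Delta_+$. For $H\in\ft$, the map $\ad_H$ acts on $\m_\alpha$ as $\alpha(H)$ times a rotation by a right angle. The component of $X$ in $\m_\alpha$ is denoted by $X_\alpha$.
\item[--] Call three positive roots \emph{linked} if $\alpha=\pm\beta\pm\gamma$ for some choice of signs. Linked roots are distinct, and $[\m_\beta,\m_\gamma]$ is orthogonal to $\m_\alpha$ unless $\alpha,\beta,\gamma$ are linked.
\item[--] Each $Y\in\g$ is conjugate to a unique $\lambda(Y)\in\ft_+$, and $Y\mapsto\lambda(Y)$ is $1$-Lipschitz. The stabilizer $G_H$ of $H\in\ft$ is connected, with Lie algebra $\ft\oplus\bigoplus_{\alpha(H)=0}\m_\alpha$.
\item[--] An element $Y$ is regular if $\lambda(Y)$ is interior to $\ft_+$, and singular otherwise. The singular set has codimension at least three, so a smooth arc in $\g$ becomes regular after a suitable, arbitrarily small translation. A smooth regular arc can be written smoothly as $Y=\Ad_g\lambda$, with $\lambda\in\ft_+$ and $A=g^{-1}\dot g\in\m$. Then
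\begin{equation}\label{eq:polar}
\dot Y=\Ad_g(\dot\lambda+[A,\lambda]),\qquad |\dot Y|^2=|\dot\lambda|^2+\sum_{\alpha\in\Delta_+}\alpha(\lambda)^2|A_\alpha|^2 .
\end{equation}
\item[--] Let $w_0=s_{i_1}\cdots s_{i_N}$ be a reduced expression of the longest element of the Weyl group, so that $N=|\Delta_+|$, and let $G_j$ be the centralizer of $\ker\alpha_j$. If $N\geq1$, the Bott--Samelson map onto $G/\TT$ is surjective \cite{BS,Dem}, that is,
\begin{equation}\label{eq:BS}
G=G_{i_1}G_{i_2}\cdots G_{i_N}.
\end{equation}
\end{itemize}

\subsection{The optimal control problem}

A curve $x$ in $G$ is \emph{admissible} if $Y=x^{-1}\dot x$ is of Sobolev class $H^1$. Its state is $(x,Y)$ and its control is $U=\dot Y$. The spatial velocity $Z=\Ad_xY$ satisfies $\dot Z=\Ad_xU$. Given states $v_i=(x_i,Y_i)$, $i=0,1$, we put
\[
c_T(v_0,v_1)=\min\frac12\int_0^T|U|^2\,\dd t,\qquad E_T(v_0,v_1)=\sqrt{2Tc_T(v_0,v_1)},
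\]
where the minimum is over the admissible curves from $v_0$ to $v_1$. It is attained, because along a minimizing sequence $Y$ is bounded in $H^1$, so that $Y$ and $x$ converge uniformly along a subsequence. The minimizers are smooth cubic polynomials \cite{GGP}, and we call them \emph{optimal cubics}. Writing $Tv=(x,TY)$ for $v=(x,Y)$, a linear change of time gives
\begin{equation}\label{eq:scale}
E_1(Tv_0,Tv_1)=T\,E_T(v_0,v_1).
\end{equation}

\subsection{The cone of velocities}

Consider
\[
\Sigma=\{(Y,Z)\in\g\times\g:\lambda(Y)=\lambda(Z)\},\qquad M=\ft\times G/\TT\times G/\TT,
\]
and let $M_+\subset M$ be the part where the first component lies in $\ft_+$. The map $p:M_+\to\Sigma$, $p(\lambda,g\TT,k\TT)=(\Ad_g\lambda,\Ad_k\lambda)$, is proper and onto. We represent a Lipschitz curve in $M$ by $(\lambda,g,k)$, with
\[
A=g^{-1}\dot g\in\m,\qquad B=k^{-1}\dot k\in\m,\qquad n_\alpha^2=|A_\alpha|^2+|B_\alpha|^2 ,
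\]
and define its squared speed to be
\begin{equation}\label{eq:metric}
|\dot\lambda|^2+\sum_{\alpha\in\Delta_+}\alpha(\lambda)^2n_\alpha^2 .
\end{equation}
By (\ref{eq:polar}), this is the line element (\ref{eq:line}). For two points of $M_+$, let $d$ be the infimum of the lengths of the Lipschitz curves in $M_+$ which join them.

\begin{lemma}\label{lem:d}
The function $d$ descends to a continuous distance on $\Sigma$, which is homogeneous of degree one and satisfies
\[
d\big((Y_0,Z_0),(Y_1,Z_1)\big)\ge\max\{|Y_1-Y_0|,|Z_1-Z_0|\}.
\]
Near a pair of regular elements it is the distance of the Riemannian metric (\ref{eq:metric}).
\end{lemma}

\begin{proof}
Clearly $d$ is a continuous homogeneous pseudo-distance on $M_+$. The inequality holds because (\ref{eq:metric}) dominates $|\dot Y|^2$ and $|\dot Z|^2$. A fibre of $p$ is a copy of the connected manifold $G_\lambda/\TT\times G_\lambda/\TT$, on which (\ref{eq:metric}) vanishes. Hence $d$ descends, and it remains continuous because $p$ is proper. On the interior of $M_+$ the map $p$ is injective and (\ref{eq:metric}) is positive definite, which gives the last assertion.
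\end{proof}

A state $v=(x,Y)$ defines the point $z=(Y,\Ad_xY)$ of $\Sigma$. We write $d(v_0,v_1)$ for the distance between the points defined by $v_0$ and $v_1$, and $z(t)$ for the curve defined by an admissible curve. A \emph{shortest path} is a curve $\bar z:[0,1]\to\Sigma$ such that $d(\bar z(s),\bar z(s'))=|s-s'|\,d(\bar z(0),\bar z(1))$ for all $s,s'$.

\section{Comparison of the cost with the distance}

The aim of this section is to bound the distance by the cost and the cost by the distance, with constants which do not deteriorate near the walls of the chamber or at infinity.

\subsection{From controls to curves in the cone}

The curve $z(t)$ may have speed as large as $\sqrt2\,|U|$. The factor $\sqrt2$ can be removed because the parts of the control which displace $Y$ and $Z$ along their orbits are almost orthogonal in $L^2$. To express this, put $|\ad_Y|=(-\ad_Y^2)^{1/2}$ and
\[
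\|X\|_Y^2=|X|^2+\langle|\ad_Y|X,X\rangle .
\]
The map $Y\mapsto|\ad_Y|$ is Lipschitz. Indeed, for Hermitian operators $D,D'$, the Hilbert--Schmidt norm of $|D|-|D'|$ is at most that of $D-D'$, as one sees by taking matrix elements between eigenbases of $D$ and $D'$. Thus $\|X\|_Y\le C\|X\|_{Y'}$ whenever $|Y-Y'|\le3$. Notice also that $|\langle[Y,X],X'\rangle|\le\|X\|_Y\|X'\|_Y$ and $\|\Ad_xX\|_{\Ad_xY}=\|X\|_Y$.

\begin{lemma}\label{lem:orth}
There is a constant $C_0$, depending only on $G$ and its metric, with the following property. Let $x$ be admissible on $[0,1]$ with $\int_0^1|U|\le3$, and let $W:[0,1]\to\g$ be continuous. Put $f=[Y,W]$, $P=\int_0^1f$ and $Q=\int_0^1\Ad_xf$. Then
\[
|P|^2+|Q|^2\le\int_0^1|f|^2\,\dd t+C_0\int_0^1\|W\|_Y^2\,\dd t .
\]
\end{lemma}

\begin{proof}
Expanding $\int|f-P-\Ad_x^{-1}Q|^2\ge0$, we get
\[
|P|^2+|Q|^2\le\int_0^1|f|^2\,\dd t+2\int_0^1\langle\Ad_xP,Q\rangle\,\dd t .
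\]
Let $\kappa^2=\int\|W\|_Y^2$, $V=\int W$ and $V'=\int\Ad_xW$, and define
\begin{align*}
r(t)&=P-[Y(t),V]=\int_0^1[Y(s)-Y(t),W(s)]\,\dd s,\\
r'(t)&=Q-[Z(t),V']=\int_0^1[Z(s)-Z(t),\Ad_{x(s)}W(s)]\,\dd s .
\end{align*}
The curves $Y$ and $Z$ have length at most $3$. Hence $|r(t)|$, $|r'(t)|$, $\|V\|_{Y(t)}$ and $\|V'\|_{Z(t)}$ are all at most $C\kappa$. Consider
\[
\Psi=\langle\Ad_xV,r'\rangle-\langle\Ad_xP,V'\rangle .
\]
Since $\Ad_xP=[Z,\Ad_xV]+\Ad_xr$, we have $|\Psi|\le C\kappa^2$. Differentiating,
\begin{align*}
\dot\Psi&=\langle\Ad_x(P-r),r'\rangle-\langle\Ad_xV,[\dot Z,V']\rangle+\langle\Ad_xP,[Z,V']\rangle\\
&=\langle\Ad_xP,Q\rangle-\langle\Ad_xr,r'\rangle-\langle\Ad_xV,[\dot Z,V']\rangle .
\end{align*}
Integration gives $\left|\int\langle\Ad_xP,Q\rangle\right|\le C\kappa^2$, and the result follows.
\end{proof}

We absorb the error term of this lemma by pushing the whole curve a bounded distance towards the walls.

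\begin{prop}\label{prop:lower}
For every admissible curve on an interval $[t_0,t_1]$ and every $R>0$,
\[
d(z(t_0),z(t_1))\le\int_{t_0}^{t_1}\left(\frac{|U|^2}{2R}+\frac R2\right)\dd t+C\sqrt R .
\]
\end{prop}

\begin{proof}
Replacing $x(t)$ by $x(t/\sqrt R)$, we may take $R=1$. By approximation in $H^1$ and continuity of $d$, we may assume that $Y=\Ad_g\lambda$ is smooth and regular, as in (\ref{eq:polar}).

Choose $\rho\in\ft$ with $\alpha_j(\rho)=1$ for all $j$, and fix $K$ larger than $2$, $4C_0$ and all the numbers $8|\alpha_j|$. For $\lambda\in\ft_+$, let $S\lambda$ be the point of $\ft_+$ nearest to $\lambda-2K\rho$. The map $S$ is $1$-Lipschitz and $|S\lambda-\lambda|\le2K|\rho|$. Moreover, $S\lambda=\lambda-2K\rho+\sum a_i\alpha_i$, where $a_i\ge0$ and $a_i\,\alpha_i(S\lambda)=0$. Since $\langle\alpha_i,\alpha_j\rangle\le0$ for $i\ne j$, it follows that
\begin{equation}\label{eq:shrink}
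0\le\alpha_j(S\lambda)\le(\alpha_j(\lambda)-2K)_+ ,
\end{equation}
where $a_+=\max\{a,0\}$. Put $\hat z=p(S\lambda,g\TT,xg\TT)$. Then $d(z,\hat z)\le2K|\rho|$. By (\ref{eq:shrink}), the speed of $\hat z$ is at most that of $z$, and hence at most $\sqrt2\,|U|$.

Cut $[t_0,t_1]$ into intervals of length one and a shorter remainder. On the remainder we use $\sqrt2\,|U|\le\frac12(|U|^2+1)+\frac12$. It suffices to prove, on each of the other intervals, which we identify with $[0,1]$, that
\[
d(\hat z(0),\hat z(1))\le\tfrac12(I+1),\qquad I=\int_0^1|U|^2\,\dd t .
\]
If $I\ge8$, this follows from $\sqrt{2I}\le I/2$. Suppose that $I\le8$, so that $\int|U|\le3$. We shall show that $d(\hat z(0),\hat z(1))^2\le I$, which is enough.

Choose $\nu\in\ft_+$ with $\alpha_j(\nu)=(\alpha_j(\lambda(0))-K)_+$. For all $\alpha\in\Delta_+$ and $t\in[0,1]$ we have
\begin{align}
\alpha(\nu)&\le(\alpha(\lambda(t))-K/2)_+,\label{eq:nu1}\\
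\alpha(S\lambda(t))&\le\alpha(\nu')\qquad\text{if }\nu'\in\ft_+\text{ and }|\nu'-\nu|\le4.\label{eq:nu2}
\end{align}
For simple roots, these follow from (\ref{eq:shrink}), from $|\lambda(t)-\lambda(0)|\le3$ and from $4|\alpha_j|\le K/2$. For the other roots they follow by addition. Apply lemma \ref{lem:orth} to
\[
W=-\Ad_g\sum_\alpha\frac{\alpha(\nu)}{\alpha(\lambda)}A_\alpha,\qquad f=[Y,W]=\Ad_g[A,\nu].
\]
Here $f$ is the derivative of $\Ad_g\nu$. Since $Y$ commutes with $\Ad_g\nu$, the derivative of $\Ad_{xg}\nu$ is $\Ad_xf$. Thus $P$ and $Q$ are the increments of these two curves on $[0,1]$. By (\ref{eq:polar}) and (\ref{eq:nu1}),
\[
|U|^2-|\dot\lambda|^2-|f|^2=\sum_\alpha\left(\alpha(\lambda)^2-\alpha(\nu)^2\right)|A_\alpha|^2
\ge\frac K2\sum_{\alpha(\nu)>0}\alpha(\lambda)|A_\alpha|^2\ge\frac K4\|W\|_Y^2,
\]
where the last step uses $\alpha(\lambda)\ge K/2\ge1$ whenever $\alpha(\nu)>0$. As $K\ge4C_0$, the lemma yields
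\begin{equation}\label{eq:budget}
\int_0^1|\dot\lambda|^2\,\dd t+|P|^2+|Q|^2\le I .
\end{equation}

Now consider the segment $t\mapsto\Ad_{g(0)}\nu+tP$. After a small translation it is regular, and we write it as $\Ad_{\tilde g(t)}\nu'(t)$, as in (\ref{eq:polar}). Since $|P|\le3$, we have $|\nu'-\nu|\le4$. So (\ref{eq:nu2}) gives $\sum\alpha(S\lambda)^2|\tilde A_\alpha|^2\le|P|^2$, where $\tilde A=\tilde g^{-1}\dot{\tilde g}$. Construct $\tilde k$ in the same way from the segment $\Ad_{x(0)g(0)}\nu+tQ$. By (\ref{eq:budget}), the curve $(S\lambda,\tilde g,\tilde k)$ has length at most $\sqrt I$.

Let the translations tend to zero. For $i=0,1$, every limit point of $\tilde g(i)$ lies in $g(i)G_\nu$, and every limit point of $\tilde k(i)$ lies in $x(i)g(i)G_\nu$. By (\ref{eq:nu2}) with $\nu'=\nu$, the group $G_\nu$ fixes $S\lambda(i)$. Therefore the endpoints of our curve converge in $\Sigma$ to $\hat z(0)$ and $\hat z(1)$. This completes the proof.
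\end{proof}

\subsection{Smoothing of the cone}

In order to construct controls we need curves whose components $g$ and $k$ do not move too fast near the walls. We obtain them as geodesics of a regularized metric.

Fix a smooth even convex function $b:\mathbb R\to\mathbb R$ with $b(s)=|s|+1$ for $|s|\ge2$, with $b'(s)>0$ for $s>0$, and with $b''(0)=0$. Then
\[
|b'|\le1,\qquad |s|+1\le b(s)\le|s|+3,\qquad 1\le b(s)-sb'(s)\le3 .
\]
For $\eps>0$ put $b_\alpha=\eps\,b(\alpha(\lambda)/\eps)$, so that $b_\alpha\ge|\alpha(\lambda)|+\eps$. The expression
\begin{equation}\label{eq:smooth}
|\dot\lambda|^2+\sum_{\alpha\in\Delta_+}b_\alpha^2n_\alpha^2
\end{equation}
defines a complete $G\times G$-invariant Riemannian metric on $M$. We denote its distance by $d_\eps$. Since $b$ is even and $1$-Lipschitz, linked roots satisfy
\begin{equation}\label{eq:triangle}
|b_\beta-b_\gamma|\le|\alpha(\lambda)|\le b_\alpha .
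\end{equation}
Put $\mu=\sum b_\alpha^2A_\alpha$ and $\eta=\sum b_\alpha^2B_\alpha$. Along a geodesic the momenta $\Ad_g\mu$ and $\Ad_k\eta$ are constant, and the geodesic equations are
\begin{equation}\label{eq:geod}
\ddot\lambda=\sum_\alpha n_\alpha^2\,b_\alpha\nabla b_\alpha,\qquad\dot\mu=[\mu,A],\qquad\dot\eta=[\eta,B].
\end{equation}
From $[\mu,A]=\frac12\sum_{\beta,\gamma}(b_\beta^2-b_\gamma^2)[A_\beta,A_\gamma]$ and (\ref{eq:triangle}) we obtain
\begin{equation}\label{eq:mudot}
|\dot\mu_\alpha|\le C|\alpha(\lambda)|\sum_{\beta,\gamma\text{ linked with }\alpha}(b_\beta+b_\gamma)|A_\beta||A_\gamma|,
\end{equation}
and similarly for $\eta$. Formulas (\ref{eq:triangle})--(\ref{eq:mudot}) also hold for the metric (\ref{eq:metric}) in the interior of $M_+$, with $b_\alpha=\alpha(\lambda)$.

\begin{remark}
For (\ref{eq:metric}), the energy is $\frac12|\dot\lambda|^2+\frac12\sum(|\mu_\alpha|^2+|\eta_\alpha|^2)/\alpha(\lambda)^2$. This is a Hamiltonian of Calogero--Moser type with two spins. Its two conserved momenta come from the right and left translations of $G$, as do the integrals $l_{i+1}$ and the momentum map $J$ of \cite{ACC}.
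\end{remark}

\begin{lemma}\label{lem:ricci}
Let $\eps=1$ and $F(\lambda)=\sum_{\alpha\in\Delta_+}\sqrt{1+\alpha(\lambda)^2}$. There are positive constants $C_1$ and $c$ such that, along every geodesic $\Gamma$ of (\ref{eq:smooth}),
\[
\Ric(\dot\Gamma,\dot\Gamma)+C_1\frac{\dd^2}{\dd t^2}F(\lambda)\ge c\sum_\alpha b_\alpha n_\alpha^2 .
\]
\end{lemma}

\begin{proof}
The isotropy group $\TT\times\TT$ acts trivially on $\ft$, and acts on the root planes of the two factors by pairwise inequivalent non-trivial irreducible representations. So the Ricci tensor has no mixed terms. Put $u=4\sum_\alpha\log b_\alpha$. The formulas for a Riemannian submersion with integrable horizontal distribution and flat base \cite[9.36]{Bes} give
\begin{equation}\label{eq:ric}
\Ric(\dot\Gamma,\dot\Gamma)=-4\sum_\alpha\frac{b''}{b}(\alpha(\lambda))\,\alpha(\dot\lambda)^2+\sum_\alpha(\mathrm r_\alpha-\mathrm s_\alpha)\,n_\alpha^2 ,
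\end{equation}
where $\mathrm s_\alpha=b_\alpha^2\,e^{-u}\,\mathrm{div}(e^u\nabla\log b_\alpha)$, and $\sum\mathrm r_\alpha|A_\alpha|^2$ is the Ricci form of the metric $\sum b_\alpha^2|A_\alpha|^2$ on $G/\TT$. With $b$ and its derivatives evaluated at $\alpha(\lambda)$,
\[
\mathrm s_\alpha=|\alpha|^2(bb''-b'^2)+bb'\langle\alpha,\nabla u\rangle .
\]
Since $\nabla u$ is bounded, $b'(0)=b''(0)=0$ and $b''$ has compact support, we have $|\mathrm s_\alpha|\le C|\alpha(\lambda)|$.

Let $[\alpha\beta\gamma]$ be the sum of the numbers $\langle[e,e'],e''\rangle^2$ over orthonormal bases of $\m_\alpha$, $\m_\beta$ and $\m_\gamma$. Let $\mathrm k_\alpha=-\mathrm{tr}\,\ad_e^2$ for a unit vector $e\in\m_\alpha$. The Ricci curvature of $G/\TT$ is given by (see \cite[7.38]{Bes} and \cite{PS})
\[
\mathrm r_\alpha=\frac{\mathrm k_\alpha}2+\frac18\sum_{\beta,\gamma}[\alpha\beta\gamma]\,\frac{b_\alpha^4-b_\beta^4-b_\gamma^4}{b_\beta^2b_\gamma^2}.
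\]
Computing the trace in an orthonormal basis gives $2\mathrm k_\alpha=4|\alpha|^2+\sum_{\beta,\gamma}[\alpha\beta\gamma]$. Therefore
\[
\mathrm r_\alpha=|\alpha|^2+\frac18\sum_{\beta,\gamma}[\alpha\beta\gamma]\,q_{\alpha\beta\gamma},\qquad
q_{\alpha\beta\gamma}=\frac{b_\alpha^4-(b_\beta^2-b_\gamma^2)^2}{b_\beta^2b_\gamma^2},
\]
and only linked roots contribute. By (\ref{eq:triangle}), $q_{\alpha\beta\gamma}\ge-\alpha(\lambda)^2(b_\beta^{-1}+b_\gamma^{-1})^2\ge-4\alpha(\lambda)^2$. Also by (\ref{eq:triangle}), the numbers $b_\alpha,b_\beta,b_\gamma$ are the sides of a triangle. The law of cosines then gives
\[
|q_{\alpha\beta\gamma}|=\frac{|b_\alpha^2+b_\beta^2-b_\gamma^2|\,|b_\alpha^2+b_\gamma^2-b_\beta^2|}{b_\beta^2b_\gamma^2}\le\frac{4b_\alpha^2}{b_\beta b_\gamma}\le4b_\alpha(b_\beta^{-1}+b_\gamma^{-1})\le8b_\alpha .
\]
We use the first bound when $|\alpha(\lambda)|\le1$ and the second otherwise, and conclude that
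\begin{equation}\label{eq:rs}
\mathrm r_\alpha-\mathrm s_\alpha\ge|\alpha|^2-C|\alpha(\lambda)| .
\end{equation}

The function $F-\sqrt{1+\alpha(\lambda)^2}$ is convex and invariant under the reflection in $\ker\alpha$. Its derivative in the direction $\alpha$, multiplied by $b'(\alpha(\lambda))$, is therefore non-negative. Hence (\ref{eq:geod}) implies
\begin{equation}\label{eq:F}
\frac{\dd^2}{\dd t^2}F(\lambda)\ge\sum_\alpha\frac{\alpha(\dot\lambda)^2}{(1+\alpha(\lambda)^2)^{3/2}}+\sum_\alpha|\alpha|^2\,\psi(\alpha(\lambda))\,n_\alpha^2,\qquad\psi(s)=\frac{s\,b(s)b'(s)}{\sqrt{1+s^2}} .
\end{equation}
The function $\psi$ is positive for $s\ne0$, and $\psi(s)/|s|\to1$ at infinity. For large $C_1$ and small $c$ we thus have, for all $s$ and $\alpha$,
\[
C_1(1+s^2)^{-3/2}\ge4b''(s)/b(s),\qquad|\alpha|^2-C|s|+C_1|\alpha|^2\psi(s)\ge c\,b(s).
\]
The result follows from (\ref{eq:ric}), (\ref{eq:rs}) and (\ref{eq:F}).
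\end{proof}

\begin{lemma}\label{lem:myers}
For every $\eps>0$, every unit speed minimizing geodesic of (\ref{eq:smooth}) satisfies
\begin{equation}\label{eq:turn}
\int\sum_\alpha b_\alpha n_\alpha^2\,\dd t\le C .
\end{equation}
Moreover, $d_\eps\le d+C\eps$ on $M_+\times M_+$.
\end{lemma}

\begin{proof}
The integral is unchanged when $\lambda$, $t$ and $\eps$ are multiplied by the same factor, so we may take $\eps=1$. The integrand is then at most $1$, and we may assume that the geodesic $\Gamma$ is defined on $[0,L]$ with $L\ge2$. Let $\chi(t)=\min\{t,1,L-t\}$. The second variation formula gives
\[
\int\chi^2\,\Ric(\dot\Gamma,\dot\Gamma)\,\dd t\le(\dim M-1)\int\dot\chi^2\,\dd t\le2\dim M .
\]
Also $\int\chi^2\ddot F=-2\int\chi\dot\chi\dot F\le C$, because $\nabla F$ is bounded. Lemma \ref{lem:ricci} now bounds the integral (\ref{eq:turn}) over $[1,L-1]$, and the two remaining intervals contribute at most $2$.

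Fix two points of $M_+$. Since $1\le\partial b_\alpha/\partial\eps\le3$ and $b_\alpha\geq\eps$, their distance $d_\eps$ is continuous in $\eps>0$. Its upper right derivative is at most the derivative of the length of a fixed $d_\eps$-minimizing geodesic, which is
\[
\int\sum_\alpha b_\alpha\frac{\partial b_\alpha}{\partial\eps}\,n_\alpha^2\,\dd t\le C .
\]
Hence $d_\eps\le d_{\eps'}+C\eps$ for $0<\eps'<\eps$. As $\eps'\to0$, the length of any fixed curve tends to its length for (\ref{eq:metric}), so that $\limsup d_{\eps'}\le d$.
\end{proof}

\subsection{From curves in the cone to controls}

\begin{prop}\label{prop:upper}
For all states $v_0,v_1$, with $d=d(v_0,v_1)$, we have $E_1(v_0,v_1)\le d+C(1+\sqrt d)$.
\end{prop}

\begin{proof}
Write $Y_i=\Ad_{g_i}\lambda_i$ with $\lambda_i\in\ft_+$, and take
\[
\eps=\sqrt d+2+\tfrac32\,\mathrm{diam}(\TT)\sum_{\alpha\in\Delta_+}|\alpha| .
\]
Let $\Gamma:[0,1]\to M$ be a minimizing geodesic of (\ref{eq:smooth}) between the points $(\lambda_i,g_i\TT,x_ig_i\TT)$, and let $R$ be its speed. By lemma \ref{lem:myers},
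\begin{equation}\label{eq:R}
R\le d+C\eps\le C\eps^2 .
\end{equation}
Along $\Gamma$, (\ref{eq:turn}) gives $\int_0^1(|A|^2+|B|^2)\le CR/\eps\le C\eps$. We also have $b_\alpha^2\dot A_\alpha=\dot\mu_\alpha-2b_\alpha\dot b_\alpha A_\alpha$, with $|\dot b_\alpha|\le CR$ and $b_\beta|A_\beta|\le R$. So (\ref{eq:mudot}) gives $b_\alpha|\dot A_\alpha|\le CR|A|$, and similarly for $B$.

We first make the curve start and end at rest. Define $\sigma:[0,1]\to[0,1]$ by $\sigma(0)=0$ and
\[
\dot\sigma=(1-1/\eps)^{-1}\min\{\eps t,\,1,\,\eps(1-t)\}.
\]
From now on, $(\lambda,g,k)$, $A$ and $B$ refer to $\Gamma\circ\sigma$, with $g(0)=g_0$ and $k(0)=x_0g_0$. This curve has speed at most $R(1+2/\eps)$, and $A$ and $B$ are Lipschitz and vanish at $t=0,1$. With $\zeta=|A|+|B|+|\ddot\sigma|$, the preceding estimates become
\begin{equation}\label{eq:zeta}
\int_0^1\zeta^2\,\dd t\le C\eps,\qquad|A|+|B|\le CR/\eps,\qquad b_\alpha\left(|\dot A_\alpha|+|\dot B_\alpha|\right)\le CR\zeta .
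\end{equation}

The element $k(1)^{-1}x_1g(1)$ belongs to $\TT$. We write it as $\exp(H+\int_0^1\lambda)$, with $H\in\ft$ and $|H|\le\mathrm{diam}(\TT)$, and put
\[
\Lambda=\lambda+6t(1-t)H,\qquad\phi(t)=\int_0^t\Lambda,\qquad x=k\,\exp(\phi)\,g^{-1}.
\]
By the choice of $\eps$, we have $|\alpha(\Lambda)|\le b_\alpha$. Let $B_1=\Ad_{\exp(-\phi)}B$ and $B_2=\Ad_{\exp(-\phi)}\dot B$, so that $\dot B_1=[B_1,\Lambda]+B_2$. The body velocity of $x$ is
\[
Y=\Ad_g(\Lambda+B_1-A).
\]
Hence $x$ is an admissible curve from $v_0$ to $v_1$. Its control is $U=\Ad_g(U_0+U_1)$, where
\[
U_0=\dot\Lambda+[A,\Lambda]+[B_1,\Lambda],\qquad U_1=[A,B_1]+B_2-\dot A .
\]

By (\ref{eq:zeta}) and (\ref{eq:R}), $|U_1|^2\le CR^2\zeta^2/\eps^2\le CR\zeta^2$. Since $|U_0|\le C(R+1)$ and $B_2-\dot A\in\m$,
\[
|\langle U_0,U_1\rangle|\le C(R+1)|A||B|+\zeta\sum_\alpha b_\alpha\left(|\dot A_\alpha|+|\dot B_\alpha|\right)\le C(R+1)\zeta^2 .
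\]
The only cross term in $|U_0|^2$ is treated by integration by parts:
\[
\int_0^1\langle[A,\Lambda],[B_1,\Lambda]\rangle\,\dd t=-\int_0^1\Big(\langle[\dot A,\Lambda]+[A,\dot\Lambda],B_1\rangle+\langle[A,\Lambda],B_2\rangle\Big)\dd t .
\]
By (\ref{eq:zeta}), the integrand on the right is again bounded by $C(R+1)\zeta^2$. Finally,
\[
|\dot\Lambda|^2+|[A,\Lambda]|^2+|[B_1,\Lambda]|^2\le\big(R(1+2/\eps)+6|H|\big)^2\le(R+C\eps)^2 .
\]
Altogether, $\int_0^1|U|^2\le(R+C\eps)^2+C(R+1)\eps\le(d+C\eps)^2$, as we wanted.
\end{proof}

\section{The optimal control problem over long times}

We now combine the two comparisons. We first obtain the asymptotics of the cost and of the optimal cubics, and then examine the shortest paths of the cone.

\subsection{Asymptotics of the cost}

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected Lie group with a bi-invariant metric. There is a constant $C$ such that, for all $T>0$ and all states $v_0,v_1$, with $d=d(v_0,v_1)$,
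\begin{equation}\label{eq:main}
d-C\sqrt{d/T}\;\le\;\sqrt{2Tc_T(v_0,v_1)}\;\le\;d+C\sqrt{d/T}+C/T .
\end{equation}
In particular, for fixed states, $c_T=d^2/(2T)+O(T^{-3/2})$ as $T\to\infty$.

If $G$ is not abelian, the exponent $3/2$ cannot be improved. More precisely, if $v_0=(e,0)$ and $v_1=(x_1,Y_1)$ with $\Ad_{x_1}Y_1\ne Y_1$, there is $c>0$, depending on $v_1$, such that $c_T\ge d^2/(2T)+c\,T^{-3/2}$ for all $T\ge1$.
\end{theorem}

\begin{proof}
The upper bound follows from proposition \ref{prop:upper}, from (\ref{eq:scale}) and from the homogeneity of $d$. For the lower bound, apply proposition \ref{prop:lower} to an optimal cubic with $R=E_T/T$ (or with $R\to0$ if $E_T=0$). This gives $d\le E_T+C\sqrt{E_T/T}$, which proves the bound when $E_T\le d$. When $E_T>d$ there is nothing to prove.

In the last assertion we let the constants depend on $v_1$. Here $d=|Y_1|=|Z_1|$, where $Z_1=\Ad_{x_1}Y_1$. Along an optimal cubic, $\int U=Y_1$ and $\int\Ad_xU=Z_1$. Hence
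\[
\delta^2:=2c_T-\frac{d^2}T=\int_0^T\left|U-\frac{Y_1}T\right|^2\dd t=\int_0^T\left|\Ad_xU-\frac{Z_1}T\right|^2\dd t ,
\]
and the triangle inequality gives $\int_0^T|\Ad_xY_1-Z_1|^2\le4T^2\delta^2$. On the other hand, $|Y(t)-tY_1/T|\le\delta\sqrt t$. So the derivative $\Ad_x[Y,Y_1]$ of $\Ad_xY_1$ has norm at most $C\delta\sqrt t$, and $|\Ad_xY_1-Y_1|\le C\delta t^{3/2}$. It follows that $\delta>0$ and that
\[
|\Ad_xY_1-Z_1|\ge\tfrac12|Y_1-Z_1|\qquad\text{for }t\le\min\{T,c\,\delta^{-2/3}\}.
\]
Therefore $\min\{T,\delta^{-2/3}\}\le CT^2\delta^2$. For $T\ge1$, either alternative gives $\delta^2\ge c\,T^{-3/2}$.
\end{proof}

\begin{remark}
If the horizon is free and time is charged at a constant rate, the error is bounded:
\[
\left|\inf_{T>0}\left(c_T(v_0,v_1)+\frac T2\right)-d(v_0,v_1)\right|\le C\qquad\text{for all }v_0,v_1 .
\]
One inequality is proposition \ref{prop:lower} with $R=1$, and the other follows from (\ref{eq:main}) with $T=d+1$. This is an analogue of Burago's theorem that a periodic metric differs from its stable norm by a bounded amount \cite{Bur}.
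\end{remark}

\subsection{Limits of the optimal cubics}

\begin{prop}\label{prop:limit}
Fix $v_0,v_1$ and put $d=d(v_0,v_1)$. For each $T$, let $z_T=(Y,Z)$ be the pair of velocities of any optimal cubic from $v_0$ to $v_1$ in time $T$. Then, for all $t\in[0,T]$,
\begin{equation}\label{eq:excess}
d(z_T(0),z_T(t))+d(z_T(t),z_T(T))\le d+C\sqrt{d/T}+C/T .
\end{equation}
Moreover, every sequence $T\to\infty$ has a subsequence along which $s\mapsto z_T(sT)$ converges uniformly on $[0,1]$ to a shortest path in $\Sigma$.
\end{prop}

\begin{proof}
Apply proposition \ref{prop:lower} on $[0,t]$ and on $[t,T]$, with the same $R$ as in the preceding proof. The left side of (\ref{eq:excess}) is then at most $E_T+C\sqrt{E_T/T}$, and we conclude by (\ref{eq:main}).

Each component of $z_T(sT)-z_T(s'T)$ has norm at most $E_T|s-s'|^{1/2}$, and $E_T\to d$. So a subsequence converges uniformly to a curve $\bar z$. Take a partition of $[0,1]$ into intervals of lengths $\tau_j$, and let $d_j$ be the distance between the values of $\bar z$ at the ends of the $j$th interval. We apply the lower bound in (\ref{eq:main}) on the corresponding subintervals of $[0,T]$ and let $T\to\infty$. This gives
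\[
\sum_j d_j^2/\tau_j\le\lim T\int_0^T|U|^2\,\dd t=d^2 .
\]
Since $\sum d_j\ge d$, the equality case of the Cauchy--Schwarz inequality shows that $d_j=\tau_jd$. Thus $\bar z$ is a shortest path.
\end{proof}

In particular, any two points of $\Sigma$ are joined by a shortest path.

\subsection{Passage through the singular velocities}

The singular elements have codimension at least three in $\g$, so a generic curve avoids them. The next result shows that, for an open set of data, the limits of optimal cubics do not. We write $\lambda_i=\lambda(Y_i)$ and $N=|\Delta_+|$.

\begin{theorem}\label{thm:walls}
Let $G$ be non-abelian. For all states $v_0,v_1$,
\begin{equation}\label{eq:diam}
d(v_0,v_1)\le|\lambda_0-w_0\lambda_1| .
\end{equation}
Let $H_0$ and $-H_1$ be interior points of $\ft_+$ such that the segment from $H_0$ to $H_1$ meets the root hyperplanes one at a time. Then equality holds in (\ref{eq:diam}) for all $v_0$ near $(e,H_0)$ and all $v_1$ near $(e,H_1)$. For such data, every shortest path is singular at exactly $N$ instants. On each of the $N+1$ complementary intervals it has the form $(\Ad_g\lambda(s),\Ad_k\lambda(s))$, with $g,k$ constant and $\lambda$ affine.
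\end{theorem}

\begin{proof}
To prove (\ref{eq:diam}) we may assume, by continuity, that $\lambda_0$ and $\lambda_1$ are regular and that the segment $\ell$ from $\lambda_0$ to $w_0\lambda_1$ meets the root hyperplanes one at a time. It then passes through the chambers $s_{i_1}\cdots s_{i_j}\ft_+$, $j=0,\dots,N$, for a reduced expression $w_0=s_{i_1}\cdots s_{i_N}$. The curve $\lambda(\ell)$ joins $\lambda_0$ to $\lambda_1$ in $\ft_+$, has the same length as $\ell$, and touches the walls $\ker\alpha_{i_1},\dots,\ker\alpha_{i_N}$ in this order. We follow it with $g$ and $k$ constant between the walls. At the $j$th wall, we can multiply $g$ and $k$ on the right by any two elements of $G_{i_j}$ without changing the point of $\Sigma$. By (\ref{eq:BS}), all final values of $g$ and $k$ can be reached. This proves (\ref{eq:diam}).

Now let $\ell:[0,1]\to\ft$ be the segment from $H_0$ to $H_1$. Consider a sequence of data converging to $(e,H_0),(e,H_1)$, and a shortest path for each term. We omit the index of the sequence. By lemma \ref{lem:d} and (\ref{eq:diam}), $d\to|H_1-H_0|$. The components $Y$ and $Z$ of the paths are $d$-Lipschitz and their endpoints tend to those of $\ell$, so both converge uniformly to $\ell$.

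Let $J$ be the closed interval of radius $\delta$ around the instant at which $\ell$ meets its $j$th hyperplane, and put $\beta=\alpha_{i_j}$. We claim that, if $\delta$ is small, then $\beta(\lambda)$ vanishes somewhere on $J$ for all but finitely many terms of the sequence. In the proof of the claim, constants may depend on $H_0$ and $H_1$, but not on $\delta$.

Suppose that the claim fails, and pass to a subsequence of terms for which $\beta(\lambda)>0$ on $J$. For late terms, all the other positive roots are at least $c$ on $\lambda(J)$. The path is then a geodesic of (\ref{eq:metric}) on $J$, and $n_\alpha\le C$ for $\alpha\ne\beta$. Put
\[
r=\beta(\lambda)/|\beta|,\qquad\omega=|\beta|\,n_\beta,\qquad\xi=r\exp\Big(\mathrm i\int\omega\Big)\in\mathbb C\setminus\{0\}.
\]
By (\ref{eq:geod}), $|\ddot r-r\omega^2|\le C$. The function $r^2\omega=|\beta|^{-1}(|\mu_\beta|^2+|\eta_\beta|^2)^{1/2}$ is Lipschitz, and by (\ref{eq:mudot}) its derivative is bounded by $Cr$. These two estimates say that $|\ddot\xi|\le C$. For late terms, $r$ changes by at least $c\delta$ between the centre and the ends of $J$, so $|\dot\xi|\ge c$ somewhere. Consequently, after a rotation, $\xi(J)$ is the graph of a function with slope at most $C\delta$ in absolute value. A graph of this kind which avoids the origin lies in a sector of angle $\pi+C\delta$. Hence
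\begin{equation}\label{eq:wind}
\int_J\omega\le\pi+C\delta .
\end{equation}

On the other hand, the values of $\ell$ at the ends of $J$ are interior to the chambers $w\ft_+$ and $ws_{i_j}\ft_+$, where $w=s_{i_1}\cdots s_{i_{j-1}}$. So the values of the unit vector $\Ad_g\beta/|\beta|$ at these ends tend to the antipodal points $\pm w\beta/|\beta|$. This vector moves with speed at most $|\beta||A_\beta|+C$. Thus $\int_J|\beta||A_\beta|\ge\pi-C\delta$ for late terms, and the same holds for $B_\beta$. It follows that $\int_J\omega\ge\sqrt2\,(\pi-C\delta)$. For small $\delta$ this contradicts (\ref{eq:wind}), and the claim is proved.

Since the sequence was arbitrary, for all data in a neighbourhood and every shortest path there are instants $t_1<\dots<t_N$ with $\alpha_{i_j}(\lambda(t_j))=0$. Put $t_0=0$ and $t_{N+1}=1$, and define $\tilde\lambda=s_{i_1}\cdots s_{i_j}\lambda$ on $[t_j,t_{j+1}]$. This is a continuous $d$-Lipschitz curve from $\lambda_0$ to $w_0\lambda_1$. So equality holds in (\ref{eq:diam}), and $\tilde\lambda$ is a segment traversed at speed $d$. A segment with regular endpoints has at most $N$ singular points, so the path is regular except at $t_1,\dots,t_N$. At the regular instants $|\dot\lambda|$ equals the full speed $d$, and (\ref{eq:metric}) forces $A=B=0$.
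\end{proof}

\begin{remark}
Suppose that the least speed of the optimal cubics between two fixed states tends to zero along some sequence $T\to\infty$. By proposition \ref{prop:limit}, a shortest path passes through the vertex of $\Sigma$, so $d=|\lambda_0|+|\lambda_1|$. By (\ref{eq:diam}), $\lambda_0$ and $w_0\lambda_1$ are then linearly dependent. If $G$ has rank at least two, this happens only for a set of data of measure zero. For $SO(3)$ the situation is different.
\end{remark}

\begin{corollary}
Let $G=SO(3)$ and $Y_0,Y_1\ne0$. Then $d$ is given by (\ref{eq:so3}). Let $m_T$ be the least value of $|Y|$ along an optimal cubic from $v_0$ to $v_1$ in time $T$.
\begin{itemize}
\item[--] If $\vartheta<\pi$, then $m_T$ has a positive limit as $T\to\infty$. It is the distance from the origin to the plane segment whose ends have polar coordinates $(|Y_0|,0)$ and $(|Y_1|,\vartheta)$.
\item[--] If $\vartheta\ge\pi$, then $m_T\to0$. If $\vartheta>\pi$, then $m_T=O(T^{-1/2})$.
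\end{itemize}
\end{corollary}

\begin{proof}
Write $Y=ry$ and $Z=ry'$, with $y,y'$ in the unit sphere $S^2$. The line element (\ref{eq:line}) is $\dd r^2+r^2(|\dd y|^2+|\dd y'|^2)$. So $\Sigma$ is the Euclidean cone over $S^2\times S^2$, and $\vartheta$ is the distance in $S^2\times S^2$ between the directions of the two endpoints. Formula (\ref{eq:so3}) is the distance in such a cone. Its shortest paths develop onto plane segments when $\vartheta<\pi$, and pass through the vertex when $\vartheta\ge\pi$ \cite[section 3.6]{BBI}. The limits of $m_T$ now follow from proposition \ref{prop:limit}.

Let $\vartheta>\pi$. Since $\vartheta\le\sqrt2\,\pi$, the number $\kappa=-\cos(\vartheta/2)$ is positive. If $m_T>0$, there is an instant at which $(y,y')$ is at distance $\vartheta/2$ from its initial value, and hence at distance at least $\vartheta/2$ from its final value. At that instant, by (\ref{eq:so3}), the left side of (\ref{eq:excess}) is at least
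\[
(|Y_0|+\kappa r)+(|Y_1|+\kappa r)=d+2\kappa r .
\]
Therefore $m_T\le r=O(T^{-1/2})$.
\end{proof}

\begin{example}
Consider a spherical rigid body spinning at angular speed $r>0$. We wish to turn its angular velocity through an angle $a\in[0,\pi]$, and to end with the initial speed and attitude. Here $\vartheta_Y=\vartheta_Z=a$, so
\[
c_T=\frac{r^2}{T}\left(1-\cos\min\{\pi,\sqrt2\,a\}\right)+O(T^{-3/2}).
\]
If the final attitude were free, the cost would be $r^2(1-\cos a)/T$. Thus, to leading order in a small angle $a$, prescribing the attitude doubles the long-time cost. The optimal motion asymptotically brings the body to rest and starts it again exactly when $a\ge\pi/\sqrt2$, which is about $127$ degrees.
\end{example}

For simple groups of rank at least two, we do not have a closed formula for $d$ valid for all data. Finding one requires a study of the system (\ref{eq:geod}) and of the full set on which equality holds in (\ref{eq:diam}). It also remains open whether $T^{3/2}\left(c_T-d^2/(2T)\right)$ always has a limit.

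\end{document}
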